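\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[margin=2.5cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\rd}{\mathbb{R}^{d}}
\newcommand{\rdp}{\mathbb{R}^{d'}}
\newcommand{\prd}{\mathcal{P}^p(\mathbb{R}^{d})}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\supp}{\operatorname{supp}}

\title{An exact condition for the solvability of mean field type Stackelberg games with a major agent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We study the open-loop Stackelberg game in which the leader controls a major agent and the follower controls a continuum of minor agents. Averboukh proved that this game has a solution in relaxed controls if the two controls enter the dynamics additively. We determine how far this assumption can be weakened. Fix compact control sets, and Lipschitz dynamics and effort cost of sublinear growth. Then a solution exists for all initial times and states and all continuous terminal and running payoffs if and only if, for each state and costate, one control of the follower maximizes the Hamiltonian against all controls of the leader. The main step is the construction of an unsolvable game for every system that violates this condition. Without effort cost the condition is strictly weaker than additivity. If it is required for all effort costs, it is equivalent to additivity. We also give a planar system whose games with terminal payoffs are solvable for every finitely supported initial distribution, but need not be solvable for a nonatomic one.

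\medskip
\noindent\textbf{MSC Classification (2020):} 49N80, 49J45, 91A65.
\end{abstract}

\section{Introduction}

Mean field models with a major agent describe a large population influenced by one distinguished participant. They occur in the sparse control of crowds and swarms~\cite{FPR,SDL}. If the major agent has its own objective and announces its control in advance, one arrives at a Stackelberg game. Such games have been studied, for instance, in the linear-quadratic case~\cite{HST} and with a privately informed leader~\cite{BCR}. Their values can depend discontinuously on the data~\cite{GHZ}.

Our starting point is the paper of Averboukh~\cite{Averboukh}. He considers nonlinear deterministic dynamics, lets the minor agents cooperate, and proves that a Stackelberg solution in relaxed controls exists for arbitrary continuous terminal payoffs. No convexity is needed. The only structural hypothesis is that the velocity of a minor agent is \emph{separated} in its own control $u$ and the control $v$ of the major agent:
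\begin{equation}\label{eq:separated}
f(t,x,m,y,u,v)=f_I(t,x,m,y,u)+f_{II}(t,x,m,y,v).
\end{equation}
This makes the motion jointly continuous in the relaxed controls, and existence follows by compactness. Hypothesis~\eqref{eq:separated} excludes a leader who changes the effectiveness of the minor agents' controls, as in the models of~\cite{BLL}. It is classical that joint continuity can fail for coupled controls~\cite{EKM,Warga}. So the proof does not extend, but this does not tell us for which dynamics the existence theorem remains true.

We answer this question for games with terminal and running payoffs and a given effort cost $\ell$ of the minor agents. A solution exists for all initial positions (time included) and all continuous payoffs exactly when the follower has a dominant strategy in the \emph{small game}. This is the static game with payoff $\langle s,f\rangle-\ell$, where the state and the costate $s$ are frozen. The small game is also the source of the Isaacs condition for zero-sum differential games~\cite{KS}. That condition asks only for a saddle point and is strictly weaker than ours.

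For $\ell=0$, the criterion extends the theorem of~\cite{Averboukh} to systems such as $\dot x=vu$ with $u\in[-1,1]$, $v\in[1,2]$. For the same system and the cost $\ell=\varepsilon u^2$, it yields an unsolvable game for every $\varepsilon>0$. In general, \eqref{eq:separated} is necessary and sufficient for solvability under all effort costs. We also show that, for terminal payoffs, solvability for all finite populations does not imply solvability for the continuum.

Apart from~\cite{Averboukh}, the closest existence results known to us give sufficient conditions based on convexity of the follower's problem; see Bonnel and Morgan~\cite{BM}. We know of no earlier characterization of the dynamics for which existence always holds. Our sufficiency proof adapts the lower closure argument of optimal control~\cite{Cesari}. The necessity proof uses the verification identity of Carath\'eodory and Krotov~\cite{Krotov} to design payoffs. As in the classical examples of Bolza and Young, the leader is then forced to chatter. Here, however, passing to the relaxed limit does not help, because the follower can react to a chattering control but not to the individual points of a mixed one.

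Sections~\ref{sect:notation} and~\ref{sect:game} fix the notation and describe the game. The criterion is stated in Section~\ref{sect:main}. Section~\ref{sect:motion} deals with the motion. Sufficiency is proved in Section~\ref{sect:existence} and necessity in Section~\ref{sect:construction}. Section~\ref{sect:applications} applies the criterion and treats terminal payoffs. The standard facts (A1)--(A5) used in the proofs are stated in the Appendix.

\section{General notation}\label{sect:notation}

We keep the notation of~\cite{Averboukh} where possible.
\begin{itemize}
\item The numbers $T>0$, $p\geq1$ and the nonempty compact metric spaces $U$, $V$ are fixed. For a real $a$, we put $a^{\pm}\triangleq\max\{\pm a,0\}$.
\item $\mathcal P(X)$ is the space of Borel probabilities on a Polish space $X$, with the narrow topology. Those with finite $p$-th moment form the space $\mathcal P^p(X)$ with the Wasserstein metric $W_p$. For $m\in\prd$, $\varsigma_p(m)\triangleq(\int\|x\|^pm(dx))^{1/p}$. The symbol $\sharp$ denotes the push-forward.
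\item A \emph{position} is a triple $(t_0,m_0,y_0)\in[0,T)\times\prd\times\rdp$. Once it is chosen, $\Gamma\triangleq C([t_0,T];\rd)$.
\item $\mathcal U$ and $\mathcal V$ are the spaces of relaxed controls, i.e., of measures on $[t_0,T]\times U$ and $[t_0,T]\times V$ whose time marginal is the Lebesgue measure. They carry the narrow topology. The disintegrations of $\xi\in\mathcal U$ and $\zeta\in\mathcal V$ are written $\xi_t$ and $\zeta_t$. A control is \emph{ordinary} if these are Dirac measures.
\item $\mathcal A[m_0]$ consists of the probabilities on $\rd\times\mathcal U$ with first marginal $m_0$.
\item The letter $q$ abbreviates $(t,x,m,y)\in[0,T]\times\rd\times\prd\times\rdp$.
\item A function of $(q,u,v)$, or of some of these variables, is \emph{regular} if it is continuous, its norm is at most $A(1+\|x\|+\varsigma_p(m)+\|y\|)$ for some $A$, and, for each $c>0$, it is Lipschitz in $(x,m,y)$ on the set $\{\varsigma_p(m)\leq c,\ \|y\|\leq c\}$, uniformly in $(t,u,v)$.
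\end{itemize}

\section{Stackelberg game with nonseparated dynamics}\label{sect:game}

The state $x\in\rd$ of a minor agent and the state $y\in\rdp$ of the major agent satisfy
\[
\dot x=f(t,x,m(t),y,u,v),\qquad \dot y=g(t,y,m(t),v),
\]
where $m(t)$ is the distribution of the minor agents. A minor agent pays for its effort at the rate $\ell(t,x,m,y,u)$. Throughout the paper, \emph{$f$, $g$ and $\ell$ are regular}. For $f$ and $g$, these are the hypotheses of~\cite{Averboukh} without~\eqref{eq:separated}.

\begin{definition}\label{def:motion}
Fix a position $(t_0,m_0,y_0)$, and let $\alpha\in\mathcal A[m_0]$, $\zeta\in\mathcal V$. A pair $(m(\cdot),y(\cdot))$ is a \emph{motion} generated by $(\alpha,\zeta)$ if there is $X\in L^p(\alpha;\Gamma)$ such that $m(t)=X(t)\sharp\alpha$ and
\begin{align}
X(t)&=x_0+\int_{t_0}^t\int_V\int_U f(\tau,X(\tau),m(\tau),y(\tau),u,v)\,\xi_\tau(du)\zeta_\tau(dv)d\tau,\label{eq:minor}\\
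y(t)&=y_0+\int_{t_0}^t\int_V g(\tau,y(\tau),m(\tau),v)\,\zeta_\tau(dv)d\tau\label{eq:major}
\end{align}
for $\alpha$-a.e.\ $(x_0,\xi)$ and all $t\in[t_0,T]$.
\end{definition}

The product of the relaxed controls in~\eqref{eq:minor} is the usual one~\cite{EKM}. Under~\eqref{eq:separated} it gives the motion of~\cite{Averboukh}. By Lemma~\ref{lm:motion} below, the motion exists and is unique.

The total effort is
\[
E(\alpha,\zeta)\triangleq\int_{\rd\times\mathcal U}\int_{[t_0,T]\times U}\ell(t,X(t),m(t),y(t),u)\,\xi(d(t,u))\,\alpha(d(x_0,\xi)).
\]
Given continuous functions $\sigma_L,\sigma_F,h_L,h_F$, the leader and the follower maximize, respectively,
\begin{align*}
\Sigma_L(\alpha,\zeta)&\triangleq\sigma_L(m(T),y(T))+\int h_L(t,y(t),m(t),v)\,\zeta(d(t,v)),\\
\Sigma_F(\alpha,\zeta)&\triangleq\sigma_F(m(T),y(T))+\int h_F(t,y(t),m(t),v)\,\zeta(d(t,v))-E(\alpha,\zeta).
\end{align*}
The payoffs in~\cite{Averboukh} correspond to $\ell=h_L=h_F=0$. Let $\mathscr O[\zeta]$ be the set of maximizers of $\Sigma_F(\cdot,\zeta)$ on $\mathcal A[m_0]$. It is never empty (Corollary~\ref{cor:response}).

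\begin{definition}\label{def:solution}
A \emph{Stackelberg solution} is a pair that maximizes $\Sigma_L$ on the set $\{(\alpha,\zeta):\zeta\in\mathcal V,\ \alpha\in\mathscr O[\zeta]\}$.
\end{definition}

This is the optimistic solution concept of~\cite[Section 7]{Averboukh}.

\section{Main results}\label{sect:main}

For a costate $s\in\rd$, define the follower's Hamiltonian and the regret of a control $u$ by
\begin{align*}
H(q,s,v)&\triangleq\max_{u\in U}\big[\langle s,f(q,u,v)\rangle-\ell(q,u)\big],\\
\rho(q,s,u,v)&\triangleq H(q,s,v)-\langle s,f(q,u,v)\rangle+\ell(q,u).
\end{align*}
Both functions are continuous, and $\rho\geq0$.

\begin{definition}
The pair $(f,\ell)$ satisfies the \emph{dominance condition} if, for every $q$ and $s$, there is $u\in U$ such that $\rho(q,s,u,v)=0$ for all $v\in V$.
\end{definition}

\begin{theorem}\label{th:criterion}
For regular $f$, $g$ and $\ell$, the following statements are equivalent.
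\begin{enumerate}
\item[(i)] The pair $(f,\ell)$ satisfies the dominance condition.
\item[(ii)] A Stackelberg solution exists for every position $(t_0,m_0,y_0)$ and all continuous $\sigma_L,\sigma_F,h_L,h_F$.
\end{enumerate}
\end{theorem}

In particular, the validity of (ii) does not depend on $g$. We prove the implication (ii)$\Rightarrow$(i) in a stronger form.

\begin{theorem}\label{th:construction}
Let $f,g,\ell$ be regular, and let the dominance condition fail. Then there are a position $(t_0,m_0,y_0)$ with finitely supported $m_0$ and regular functions $h_L,h_F$ such that the game with $\sigma_L=\sigma_F=0$ has the following properties.
\begin{enumerate}
\item[(a)] $\Sigma_L(\alpha,\zeta)<0$ for all $\zeta\in\mathcal V$ and $\alpha\in\mathscr O[\zeta]$.
\item[(b)] There are ordinary piecewise constant controls $\zeta^k$ such that
\[\inf_{\alpha\in\mathscr O[\zeta^k]}\Sigma_L(\alpha,\zeta^k)\to0.\]
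\end{enumerate}
If $f$ and $\ell$ do not depend on time, one can take $t_0=0$.
\end{theorem}

Thus the leader's supremum is $0$ and is not attained. This stays true for any rule of choosing among the follower's best responses, and also when the leader is restricted to ordinary controls.

\section{Existence and continuity of the motion}\label{sect:motion}

In this section and the next, the position is fixed.

\begin{lemma}\label{lm:motion}
Every pair $(\alpha,\zeta)$ generates a unique motion. There is a constant $C$, independent of $\alpha$ and $\zeta$, such that almost everywhere
\begin{equation}\label{ineq:bounds}
\varsigma_p(m(t))+\|y(t)\|+\|\dot y(t)\|\leq C,\qquad \|X(t)\|+\|\dot X(t)\|\leq C(1+\|x_0\|).
\end{equation}
For fixed $\alpha$, the function $\Sigma_F(\alpha,\cdot)$ is continuous on $\mathcal V$.
\end{lemma}

\begin{proof}
For $Y=(X,y)\in L^p(\alpha;\Gamma)\times C([t_0,T];\rdp)$, put
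\[
|Y|_t\triangleq\Big\|\max_{\tau\leq t}\|X(\tau)\|\Big\|_{L^p(\alpha)}+\max_{\tau\leq t}\|y(\tau)\|.
\]
Let $\mathscr T_\zeta Y$ be given by the right-hand sides of~\eqref{eq:minor}, \eqref{eq:major} with $m(\tau)=X(\tau)\sharp\alpha$. Its first component is measurable, since by (A1) the right-hand side of~\eqref{eq:minor} depends continuously on $x_0$, $\xi$ and the path. The growth condition gives
\[
1+|\mathscr T_\zeta Y|_t\leq c_0+3A\int_{t_0}^t(1+|Y|_\tau)d\tau,\qquad c_0\triangleq1+\varsigma_p(m_0)+\|y_0\|.
\]
Hence the closed set $\{Y:1+|Y|_t\leq c_0e^{3A(t-t_0)}\text{ for all }t\}$ is invariant. By Gronwall's inequality, it contains all fixed points. The distance $W_p$ between two laws is at most the $L^p$ distance between the random variables. Therefore, on this set,
\[
|\mathscr T_\zeta Y-\mathscr T_\zeta Y'|_t\leq B\int_{t_0}^t|Y-Y'|_\tau d\tau
\]
with $B$ independent of $\zeta$. So an iterate of $\mathscr T_\zeta$ is a contraction, and there is exactly one fixed point. Gronwall's inequality applied to~\eqref{eq:minor} completes the proof of~\eqref{ineq:bounds}.

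Let $\zeta^k\to\zeta$, and let $Y^k$, $Y$ be the corresponding fixed points. Then
\[|Y^k-Y|_T\leq e^{BT}|\mathscr T_{\zeta^k}Y-\mathscr T_\zeta Y|_T.\]
The right-hand side tends to zero by (A1), applied for each fixed $(x_0,\xi)$, and dominated convergence. Thus the motions converge uniformly and $E(\alpha,\zeta^k)\to E(\alpha,\zeta)$. The integrands $h_F(t,y^k(t),m^k(t),v)$ converge uniformly on the compact set $[t_0,T]\times V$. Hence $\Sigma_F(\alpha,\zeta^k)\to\Sigma_F(\alpha,\zeta)$.
\end{proof}

\section{Existence of the Stackelberg solution}\label{sect:existence}

When both controls vary, the limit of the motions need not be generated by the limit of the controls. Under the dominance condition, it is still generated by the limit of the leader's controls and \emph{some} control of the follower.

\begin{lemma}\label{lm:closure}
Let $\alpha^k\in\mathcal A[m_0]$ and $\zeta^k\to\zeta$. Suppose that either the dominance condition holds or $\zeta^k=\zeta$ for all $k$. Then there is $\alpha\in\mathcal A[m_0]$ such that, along a subsequence,
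\[
\Sigma_L(\alpha,\zeta)=\lim_k\Sigma_L(\alpha^k,\zeta^k),\qquad \Sigma_F(\alpha,\zeta)\geq\lim_k\Sigma_F(\alpha^k,\zeta^k).
\]
\end{lemma}

\begin{proof}
Let $(m^k,y^k)$ be the motion generated by $(\alpha^k,\zeta^k)$. To the trajectory of each minor agent, append the effort $z(t)$ it spends on $[t_0,t]$. Let $\chi^k$ be the law of these extended trajectories in $C([t_0,T];\mathbb R^{d+1})$. By~\eqref{ineq:bounds}, the Arzel\`a--Ascoli theorem and (A2), we may assume that $W_p(\chi^k,\chi)\to0$ and that $y^k\to y$ uniformly. Let $m(t)$ be the law of $x(t)$ under $\chi$. Then $m^k\to m$ uniformly, $m(t_0)=m_0$, equation~\eqref{eq:major} holds, and
\[E(\alpha^k,\zeta^k)\to\int z(T)\,d\chi.\]
It suffices to find $\alpha$ such that $(\alpha,\zeta)$ generates $(m,y)$ and $E(\alpha,\zeta)\leq\int z(T)d\chi$.

For $\nu\in\mathcal P(V)$, put
\[
\mathcal H(q,s,\nu)\triangleq\max_{u\in U}\Big[\int_V\langle s,f(q,u,v)\rangle\nu(dv)-\ell(q,u)\Big].
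\]
This function is continuous. Under the dominance condition,
\begin{equation}\label{eq:affine}
\mathcal H(q,s,\nu)=\int_VH(q,s,v)\nu(dv).
\end{equation}

Fix $(x,z)\in\supp\chi$. Each of its neighborhoods has positive $\chi^k$-measure for all large $k$. So it is a uniform limit of extended trajectories $(x^k,z^k)$ of the $k$-th systems, and it is Lipschitz by~\eqref{ineq:bounds}. Write $q^k(t)=(t,x^k(t),m^k(t),y^k(t))$, and let $q(t)$ be the limit. For $a<b$ and $s\in\rd$,
\[
\langle s,x^k(b)-x^k(a)\rangle-z^k(b)+z^k(a)\leq\int_a^b\mathcal H(q^k(t),s,\zeta^k_t)dt.
\]
Replacing $q^k$ by $q$ changes the integral by $o(1)$. The resulting integral tends to $\int_a^b\mathcal H(q(t),s,\zeta_t)dt$. This is trivial if $\zeta^k=\zeta$, and follows from~\eqref{eq:affine} and (A1) otherwise. We pass to the limit and differentiate, first for rational $s$. For a.e.\ $t$, this gives
\begin{equation}\label{ineq:support}
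\langle s,\dot x(t)\rangle-\mathcal H(q(t),s,\zeta_t)\leq\dot z(t)\quad\text{for all }s\in\rd.
\end{equation}

Fix such $t$. For $e\in\rd$, let $J(e)$ be the minimum of $\int\ell(q(t),u)\mu(du)$ over all $\mu\in\mathcal P(U)$ with $\iint f(q(t),u,v)\mu(du)\zeta_t(dv)=e$, where $\min\varnothing=+\infty$. The function $J$ is proper, convex and lower semicontinuous, and its conjugate is $\mathcal H(q(t),\cdot,\zeta_t)$. By~\eqref{ineq:support} and the Fenchel--Moreau theorem, $J(\dot x(t))\leq\dot z(t)$. Now (A3) provides $\xi\in\mathcal U$ such that $x(\cdot)$ solves~\eqref{eq:minor} with $x_0=x(t_0)$, and
\[\int\ell(q(t),u)\,\xi(d(t,u))\leq z(T).\]

By (A1), these two requirements define a closed subset of $\supp\chi\times\mathcal U$. By (A3), we can choose $\xi=\xi[x,z]$ as a Borel function of $(x,z)$. Let $\alpha$ be the law of $(x(t_0),\xi[x,z])$ under $\chi$. For the given $m$, $y$ and $\zeta$, equation~\eqref{eq:minor} has a unique solution, which depends continuously on $(x_0,\xi)$. Its law under $\alpha$ is therefore the law of $x(\cdot)$ under $\chi$. Thus $\alpha$ has the required properties.
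\end{proof}

\begin{corollary}\label{cor:response}
For every $\zeta\in\mathcal V$, the set $\mathscr O[\zeta]$ is nonempty, whether or not the dominance condition holds.
\end{corollary}

\begin{proof}
Apply Lemma~\ref{lm:closure} to a maximizing sequence for $\Sigma_F(\cdot,\zeta)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:criterion}. Sufficiency]
Take a maximizing sequence $(\alpha^k,\zeta^k)$ for the problem of Definition~\ref{def:solution}. By (A1), we may assume that $\zeta^k\to\zeta$. Choose $\alpha$ and a subsequence by Lemma~\ref{lm:closure}. Since $\alpha^k\in\mathscr O[\zeta^k]$, Lemma~\ref{lm:motion} gives, for every $\alpha'\in\mathcal A[m_0]$,
\[
\Sigma_F(\alpha,\zeta)\geq\lim_k\Sigma_F(\alpha^k,\zeta^k)\geq\lim_k\Sigma_F(\alpha',\zeta^k)=\Sigma_F(\alpha',\zeta).
\]
So $\alpha\in\mathscr O[\zeta]$. As $\Sigma_L(\alpha,\zeta)=\lim_k\Sigma_L(\alpha^k,\zeta^k)$, this pair is a solution.
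\end{proof}

\section{Construction of a game without solution}\label{sect:construction}

In this section the dominance condition fails, and we prove Theorem~\ref{th:construction}.

The idea is as follows. An atom of the initial distribution can split into two groups, and the leader wants equal groups. On a short interval $I$, the leader uses a minimal set $V_0$ of controls against which the follower has no dominant strategy. If the leader mixes all of $V_0$, the first group suffers a loss, and the follower would rather leave that group empty. If the leader never mixes all of $V_0$, its control differs from the uniform mixture. The follower can then profit from a bet on this difference, and the bet is placed by making the groups slightly unequal. Fast switching makes the imbalance arbitrarily small, but never zero.

\subsection{Choice of the initial position}

Since $U$ is compact and the sets $\{u:\rho(q,s,u,v)=0\}$ are closed, there is a finite set $V_0=\{v_1,\ldots,v_n\}\subset V$ such that
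\begin{equation}\label{ineq:failure}
\min_{u\in U}\sum_{j=1}^n\rho(q,s,u,v_j)>0
\end{equation}
for some $(q,s)$. Among all such sets, choose one with the least $n$. Clearly $n\geq2$. For all $q'$, $s'$ and $\nu\in\mathcal P(V)$,
\begin{equation}\label{eq:zero_regret}
\min_{u\in U}\int_V\rho(q',s',u,v)\nu(dv)=0\quad\text{if }\supp\nu\subsetneq V_0\text{ or }s'=0.
\end{equation}
In the first case this is the minimality of $n$. In the second, take a minimizer of $\ell(q',\cdot)$.

Fix $s$ as in~\eqref{ineq:failure}. The set of $q$ satisfying~\eqref{ineq:failure} is open. So it contains a point $q_*=(t_0,x_*,m_0,y_0)$ such that $t_0<T$, the measure $m_0$ is finitely supported, and
\[w\triangleq\tfrac12m_0(\{x_*\})>0.\]
If $f$ and $\ell$ do not depend on time, we take $t_0=0$. The game starts from $(t_0,m_0,y_0)$.

We next show that the atom at $x_*$ can split without regret. Put
\[
\gamma(q,v)\triangleq\tfrac12\big[H(q,s,v)+H(q,-s,v)\big]+\min_{u\in U}\ell(q,u).
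\]
Then $\rho(q,s,u,v)+\rho(q,-s,u,v)\geq2\gamma(q,v)$, with equality when $u$ minimizes $\ell(q,\cdot)$. By~\eqref{ineq:failure}, one of the numbers $\gamma(q_*,v_j)$ is positive. We number $V_0$ so that $\gamma_*\triangleq\gamma(q_*,v_1)>0$. Set
\[
b(q)\triangleq\tfrac12\big[H(q,s,v_1)-H(q,-s,v_1)\big],\qquad c(t)\triangleq b(t,x_*,m_0,y_0),
\]
\[
\psi(t,x)\triangleq\langle s,x-x_*\rangle-\int_{t_0}^tc(\tau)d\tau.
\]
We have the identity
\[
\langle s,f(q,u,v_1)\rangle-b(q)=\tfrac12\big[\rho(q,-s,u,v_1)-\rho(q,s,u,v_1)\big].
\]
Therefore $\rho(q,\pm s,u,v_1)=0$ implies $\pm(\langle s,f(q,u,v_1)\rangle-b(q))\geq\gamma(q,v_1)$.

By~\eqref{ineq:bounds}, the speeds of all agents in all motions are bounded by some $M>0$. Choose $r>0$ such that the other atoms of $m_0$ are at distance more than $3r$ from $x_*$. For $\Delta>0$, let $Q$ be the set of all $q$ with
\[
t_0\leq t\leq t_0+2\Delta,\qquad\max\{\|x-x_*\|,W_p(m,m_0),\|y-y_0\|\}\leq M(t-t_0).
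\]
This set shrinks to $q_*$ as $\Delta\to0$. So we can fix $\Delta$ such that $t_0+2\Delta<T$, $2M\Delta<r$, inequality~\eqref{ineq:failure} holds on $Q$, and, for $q\in Q$,
\begin{equation}\label{ineq:split}
\rho(q,\pm s,u,v_1)=0\quad\Longrightarrow\quad\pm\big(\langle s,f(q,u,v_1)\rangle-c(t)\big)\geq\gamma_*/2.
\end{equation}
In any motion, up to time $t_0+2\Delta$, the agents starting at $x_*$ satisfy $(t,X(t),m(t),y(t))\in Q$. The other agents stay at distance more than $2r$ from $x_*$.

Finally, let $t_1\triangleq t_0+\Delta$, and choose $t_1<t_2<t_3<t_4\leq t_0+2\Delta$ with
\begin{equation}\label{ineq:short}
(M\|s\|+\max|c|)(t_4-t_1)\leq\gamma_*\Delta/4.
\end{equation}
Put
\[I\triangleq[t_2,t_3],\qquad Z\triangleq([0,T]\times\{v_1\})\cup(I\times V_0).\]

\begin{definition}
A control $\zeta\in\mathcal V$ is \emph{thin} if it is concentrated on $Z$ and $\supp\zeta_t\neq V_0$ for a.e.\ $t\in I$.
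\end{definition}

\subsection{Loss of the follower}

Choose a smooth function $\beta:\rd\to[0,1]$ equal to $1$ for $\|x-x_*\|\leq r$ and to $0$ for $\|x-x_*\|\geq2r$. Choose smooth functions $a_\pm:[0,T]\to[0,1]$ such that
\[
a_-=1\text{ on }[0,t_1],\quad a_-=0\text{ on }[t_2,T],\quad a_+=1\text{ on }[0,t_3],\quad a_+=0\text{ on }[t_4,T].
\]
Define
\[
\varphi_\pm(t,x)\triangleq\pm a_\pm(t)\beta(x)\psi(t,x),\qquad P_\pm(q,v)\triangleq\partial_t\varphi_\pm(t,x)+H(q,\nabla\varphi_\pm(t,x),v).
\]
The first derivatives of $\varphi_\pm$ are continuous, are Lipschitz in $x$ uniformly in $t$, and vanish outside a ball. Hence $P_\pm$ are regular.

There is $K>0$ such that
\begin{equation}\label{ineq:K}
|P_+(q,v)-P_-(q,v)|\leq K\gamma_*(t-t_0)/8\quad\text{if }q\in Q\text{ and either }v=v_1\text{ or }t\geq t_1.
\end{equation}
Indeed, for $t\leq t_1$ and $v=v_1$, the difference equals $2(b(q)-b(t,x_*,m_0,y_0))$. This is $O(t-t_0)$ on $Q$, because $b$ is Lipschitz in $(x,m,y)$. For $t\geq t_1$, the difference is bounded on $Q$ and $t-t_0\geq\Delta$.

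The function
\[P\triangleq\max\{P_+-K\psi^-,\ P_--K\psi^+\}\]
is regular and has the following properties, the second by~\eqref{ineq:K}.
\begin{enumerate}
\item[(P1)] $P\geq P_\pm$ wherever $\pm\psi\geq0$.
\item[(P2)] $P=P_\pm$ if $q\in Q$, $\pm\psi\geq\gamma_*(t-t_0)/8$, and either $v=v_1$ or $t\geq t_1$.
\item[(P3)] $P=P_+=P_-$ and $\nabla\varphi_\pm=0$ if $t\geq t_4$ or $\|x-x_*\|\geq2r$.
\end{enumerate}
We define the \emph{loss} by
\[
R(\alpha,\zeta)\triangleq E(\alpha,\zeta)+\int_{[t_0,T]\times V}\int_{\rd}P(t,x,m(t),y(t),v)\,m(t)(dx)\,\zeta(d(t,v)).
\]
The imbalance between the two groups is measured by
\[
\vartheta(t,m)\triangleq\int_{\rd}\kappa(t,x)m(dx)-w,\qquad\kappa(t,x)\triangleq\beta(x)\min\Big\{1,\frac{4\psi^+(t,x)}{\gamma_*\Delta}\Big\}.
\]
Both $\kappa$ and $\vartheta$ are bounded and Lipschitz.

\begin{lemma}\label{lm:loss}
One always has $R(\alpha,\zeta)\geq0$. If $R(\alpha,\zeta)=0$, the control $\zeta$ is concentrated on $Z$, and $\vartheta(t,m(t))=0$ on $I$, then $\zeta$ is thin.
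\end{lemma}

\begin{proof}
Consider an agent with control $\xi$ and trajectory $X$, and write $q(t)=(t,X(t),m(t),y(t))$. Let $\iota=\iota(t)$ be the sign $+$ if $\psi(t,X(t))\geq0$, and the sign $-$ otherwise. Put $\varphi\triangleq\max\{\varphi_+,\varphi_-\}$. The Lipschitz function $t\mapsto\varphi(t,X(t))$ vanishes at $t_0$ and at $T$. It coincides with $\varphi_\pm(t,X(t))$ on the set $\{\iota=\pm\}$, so the derivatives coincide a.e.\ on this set. Thus, for a.e.\ $t$,
\[
\frac{d}{dt}\varphi(t,X(t))=\iint\big[P_\iota(q(t),v)+\ell(q(t),u)-\rho(q(t),\nabla\varphi_\iota,u,v)\big]\xi_t(du)\zeta_t(dv),
\]
where $\nabla\varphi_\iota$ is evaluated at $(t,X(t))$. Integration gives
\begin{multline}\label{eq:verification}
\int P(q(t),v)\,\zeta(d(t,v))+\int\ell(q(t),u)\,\xi(d(t,u))\\
=\int_{t_0}^T\iint\big[(P-P_\iota)(q(t),v)+\rho(q(t),\nabla\varphi_\iota,u,v)\big]\xi_t(du)\zeta_t(dv)dt.
\end{multline}
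The integral of the left-hand side with respect to $\alpha$ is $R(\alpha,\zeta)$. By (P1), both terms in the brackets are nonnegative. So $R\geq0$.

Now assume the hypotheses of the second statement, and let $I'\triangleq\{t\in I:\supp\zeta_t=V_0\}$. Suppose that $t\in I'$ and $\kappa(t,X(t))>0$. Then the agent started at $x_*$, so $q(t)\in Q$. Moreover, $\iota(t)=+$ and $\nabla\varphi_+=s$. By~\eqref{ineq:failure}, the inner double integral in~\eqref{eq:verification} is positive at this $t$. Since $R=0$, it follows that $\int_{I'}\kappa(t,X(t))dt=0$ for $\alpha$-almost every agent. Integrating with respect to $\alpha$ and using $\vartheta=0$, we obtain $w|I'|=0$.
\end{proof}

\begin{lemma}\label{lm:split}
Let $\zeta$ be concentrated on $Z$ and let $\theta\in[-w,w]$. Suppose that $\zeta$ is thin or $\theta=-w$. Then there is $\alpha\in\mathcal A[m_0]$ such that $R(\alpha,\zeta)=0$ and $\vartheta(t,m(t))=\theta$ on $I$.
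\end{lemma}

\begin{proof}
We represent $m_0$ by finitely many particles $x_i$ with masses $w_i$. Two of them, $x_+$ and $x_-$, start at $x_*$ and have masses $w+\theta$ and $w-\theta$. Each other atom is one particle. A particle of zero mass is omitted. Assign the costates $s_\pm(t)\triangleq\pm a_\pm(t)s$ to $x_\pm$, and $s_i(t)\triangleq0$ to the other particles.

With $m=\sum_iw_i\delta_{x_i}$, let $U_i$ be the set of minimizers of
\begin{equation}\label{eq:mean_regret}
u\mapsto\int_V\rho(t,x_i,m,y,s_i(t),u,v)\,\zeta_t(dv).
\end{equation}
Consider the finite-dimensional differential inclusion
\[
\dot x_i\in\operatorname{co}\Big\{\int_Vf(t,x_i,m,y,u,v)\zeta_t(dv):u\in U_i\Big\},\qquad\dot y=\int_Vg(t,y,m,v)\zeta_t(dv).
\]
Its right-hand side has nonempty compact convex values and sublinear growth. It is upper semicontinuous as a function of the time, the state and the measure $\zeta_t$, and hence measurable in $t$. By (A4), there is a solution on $[t_0,T]$. By (A3), each $x_i$ is produced by a relaxed control $\xi^i$ with $\xi^i_t$ concentrated on $U_i$. Put $\alpha\triangleq\sum_iw_i\delta_{(x_i(t_0),\xi^i)}$. The solution of the inclusion gives the motion generated by $(\alpha,\zeta)$.

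By~\eqref{eq:zero_regret}, the minimum of~\eqref{eq:mean_regret} is zero for every particle and a.e.\ $t$. Indeed, outside $I$ we have $\zeta_t=\delta_{v_1}$. On $I$, only $x_+$ has a nonzero costate, and this particle is present only if $\zeta$ is thin.

In particular, \eqref{ineq:split} applies to $x_\pm$ on $[t_0,t_1]$. Together with~\eqref{ineq:short}, it gives
\begin{equation}\label{ineq:cones}
\pm\psi(t,x_\pm(t))\geq
\begin{cases}
\gamma_*(t-t_0)/2,&t\in[t_0,t_1],\\
\gamma_*\Delta/4,&t\in[t_1,t_4].
\end{cases}
\end{equation}
Both bounds are at least $\gamma_*(t-t_0)/8$. So, along $x_\pm$ and for $t\in(t_0,t_4]$, we have $\iota=\pm$ and $\nabla\varphi_\iota=s_\pm(t)$. By (P2), $P=P_\iota$ there for $\zeta$-a.e.\ $(t,v)$. Property (P3) applies to $x_\pm$ after $t_4$, and to the other particles at all times. Hence the right-hand side of~\eqref{eq:verification} vanishes for each particle, and $R=0$.

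Finally, \eqref{ineq:cones} shows that, for $t\in I$, the function $\kappa$ equals $1$ at $x_+(t)$ and $0$ at all other particles. So $\vartheta(t,m(t))=\theta$.
\end{proof}

\subsection{Payoffs}

We use the following auxiliary functions:
\begin{itemize}
\item $\omega(t)\triangleq\dist(t,\mathbb R\setminus I)$;
\item continuous $\pi_j:V\to\mathbb R$ with $\pi_j(v_j)=1-1/n$ and $\pi_j(v_i)=-1/n$ for $i\neq j$;
\item a smooth $\eta:\mathbb R\to[0,1]$ equal to $1$ near $0$ and to $0$ outside $(-w/2,w/2)$;
\item $\Psi(\theta)\triangleq(\theta+w)^2e^{-1/\theta^2}$ for $\theta\neq0$, and $\Psi(0)\triangleq0$.
\end{itemize}
The follower's bet is
\[
G(t,\theta,v)\triangleq\omega(t)\Big[\eta(\theta)\sum_{j=1}^n\pi_j(v)\sin\big(\theta(t+jT)\big)-\Psi(\theta)\Big].
\]
It vanishes for $\theta=0$ and for $\theta=-w$. We set $\sigma_L=\sigma_F=0$ and
\begin{align*}
h_L(t,y,m,v)&\triangleq-\omega(t)\vartheta(t,m)^2-\dist((t,v),Z),\\
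h_F(t,y,m,v)&\triangleq G(t,\vartheta(t,m),v)-\int_{\rd}P(t,x,m,y,v)\,m(dx).
\end{align*}
These functions are regular, since $P$ is regular and $W_1\leq W_p$. We have $\Sigma_L\leq0$ and
\begin{equation}\label{eq:payoff}
\Sigma_F(\alpha,\zeta)=\int G(t,\vartheta(t,m(t)),v)\,\zeta(d(t,v))-R(\alpha,\zeta).
\end{equation}

\begin{lemma}\label{lm:bet}
If $\zeta$ is thin, then $\max_\alpha\Sigma_F(\alpha,\zeta)>0$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lm:split} and~\eqref{eq:payoff}, for every $\theta$ close to $0$ the follower can obtain the payoff $S(\theta)-\Psi(\theta)\int_I\omega\,dt$, where
\[
S(\theta)\triangleq\sum_{j=1}^n\int_I\omega(t)\Big(\zeta_t(\{v_j\})-\frac1n\Big)\sin\big(\theta(t+jT)\big)dt.
\]
The intervals $I+jT$ are disjoint and lie in $(0,\infty)$. So $S$ is the sine transform of a bounded function with compact support in $(0,\infty)$. This function is not zero a.e., because for a.e.\ $t\in I$ one of the numbers $\zeta_t(\{v_j\})$ vanishes. By injectivity of the Fourier transform, $S\not\equiv0$. Since $S$ is entire and odd,
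\[S(\theta)=\lambda\theta^{2i+1}(1+o(1))\quad\text{as }\theta\to0\]
for some $\lambda\neq0$ and some integer $i\geq0$. The function $\Psi$ vanishes at $0$ to infinite order. Hence the payoff is positive for all small $\theta$ with $\lambda\theta>0$.
\end{proof}

\subsection{Proof of the nonexistence theorem}

\begin{proof}[Proof of Theorem~\ref{th:construction}]
(a) Suppose that $\alpha\in\mathscr O[\zeta]$ and $\Sigma_L(\alpha,\zeta)=0$. Then $\zeta$ is concentrated on $Z$, and $\vartheta(t,m(t))=0$ on $I$. By~\eqref{eq:payoff}, $\Sigma_F(\alpha,\zeta)=-R(\alpha,\zeta)\leq0$. Lemma~\ref{lm:split} with $\theta=-w$ gives the follower a control with payoff $0$. Hence $R(\alpha,\zeta)=0$, and the follower's maximal payoff is $0$. By Lemma~\ref{lm:loss}, $\zeta$ is thin. This contradicts Lemma~\ref{lm:bet}.

(b) Divide $I$ into $kn$ equal intervals. Let $\zeta^k$ be the ordinary control that takes the values $v_1,\ldots,v_n$ cyclically on these intervals, and the value $v_1$ outside $I$. It is thin. The sequence $\zeta^k$ converges to a control $\bar\zeta$ such that $\bar\zeta_t$ is uniform on $V_0$ for $t\in I$. Thus $\int\pi_j\,d\bar\zeta_t=0$ on $I$.

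Take any $\alpha^k\in\mathscr O[\zeta^k]$, and put $\theta^k(t)\triangleq\vartheta(t,m^k(t))$ for $t\in I$. By~\eqref{ineq:bounds}, these functions are uniformly bounded and uniformly Lipschitz. Let $\bar\theta$ be the uniform limit of a subsequence. Along this subsequence, Lemmas~\ref{lm:loss} and~\ref{lm:bet} give
\begin{equation}\label{ineq:limit}
0<\Sigma_F(\alpha^k,\zeta^k)\leq\int_{I\times V}G(t,\theta^k(t),v)\,\zeta^k(d(t,v))\longrightarrow-\int_I\omega(t)\Psi(\bar\theta(t))dt.
\end{equation}
So $\Psi(\bar\theta)\equiv0$. By continuity, $\bar\theta\equiv0$ or $\bar\theta\equiv-w$. In the second case, $\eta(\theta^k)\equiv0$ for large $k$. Then $G(t,\theta^k(t),v)\leq0$, contrary to~\eqref{ineq:limit}. Hence the whole sequence $\theta^k$ tends to $0$ uniformly, and
\[\Sigma_L(\alpha^k,\zeta^k)=-\int_I\omega(t)\theta^k(t)^2dt\to0.\]
Since the best responses $\alpha^k$ were arbitrary, (b) follows.
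\end{proof}

This also completes the proof of Theorem~\ref{th:criterion}.

\section{Separated dynamics and terminal payoffs}\label{sect:applications}

\subsection{When separation can be dropped}

We call $(f,g,\ell)$ \emph{universally solvable} if statement (ii) of Theorem~\ref{th:criterion} holds.

\begin{corollary}\label{cor:separated}
The triple $(f,g,\ell)$ is universally solvable for every continuous cost $\ell:U\to\mathbb R$ if and only if $f$ has the form~\eqref{eq:separated}.
\end{corollary}

\begin{proof}
Under~\eqref{eq:separated}, any maximizer of $\langle s,f_I\rangle-\ell$ is dominant. Suppose that~\eqref{eq:separated} fails. Then there are $q,s,v_1,v_2$ such that the functions $c_j(u)\triangleq\langle s,f(q,u,v_j)\rangle$ have a nonconstant difference. Choose $u_1,u_2$ and $\lambda$ with $(c_1-c_2)(u_1)>\lambda>(c_1-c_2)(u_2)$, and put
\[\ell(u)\triangleq\max\{c_1(u),c_2(u)+\lambda\}+\dist(u,\{u_1,u_2\}).\]
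For $j=1,2$, the only maximizer of $c_j-\ell$ is $u_j$. So the dominance condition fails.
\end{proof}

\begin{corollary}\label{cor:affine}
Let $U=[-1,1]^N$ and $f(q,u,v)=b_0(q,v)+\sum_{i=1}^Nu_ib_i(q,v)$.
\begin{enumerate}
\item[(a)] For $\ell=0$, universal solvability holds if and only if, for each $q$ and each $i\geq1$, the vectors $b_i(q,v)$, $v\in V$, lie on one closed ray from the origin.
\item[(b)] For $\ell=\varepsilon\|u\|^2$ with $\varepsilon>0$, it holds if and only if $b_1,\ldots,b_N$ do not depend on $v$.
\end{enumerate}
\end{corollary}

\begin{proof}
(a) A dominant control exists at $(q,s)$ exactly when none of the functions $\langle s,b_i(q,\cdot)\rangle$, $i\geq1$, takes both a positive and a negative value. This holds for all $s$ if the vectors lie on a ray. If nonzero vectors $b$, $b'$ do not lie on a common ray, then $s=b/\|b\|-b'/\|b'\|$ gives $\langle s,b\rangle>0>\langle s,b'\rangle$.

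(b) For fixed $q$ and small $s$, the unique maximizer against $v$ has the coordinates $\langle s,b_i(q,v)\rangle/(2\varepsilon)$. So dominance forces $b_1,\ldots,b_N$ to be independent of $v$. Conversely, in that case $f$ is separated.
\end{proof}

Thus, when effort is free, the leader may rescale each actuator of the minor agents, but may not rotate or reverse it. An arbitrarily small quadratic cost removes this freedom.

\subsection{Terminal payoffs}

We now return to the payoffs of~\cite{Averboukh} and take $\ell=0$.

\begin{corollary}\label{cor:terminal}
If $(f,0)$ satisfies the dominance condition, every game with continuous terminal payoffs has a solution. Otherwise, one can append to the major agent's state two coordinates $z_L,z_F$, with regular dynamics and no influence on the other variables, so that the game with terminal payoffs $z_L(T)$ and $z_F(T)$ has no solution from some position.
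\end{corollary}

\begin{proof}
The first statement is contained in Theorem~\ref{th:criterion}. For the second, take the position and the functions $h_L,h_F$ from Theorem~\ref{th:construction}. Set $\dot z_L=h_L$, $\dot z_F=h_F$ and $z_L(t_0)=z_F(t_0)=0$.
\end{proof}

In the next example no extra coordinates are needed, because a continuum of minor agents records the leader's control in its terminal distribution. Let $t_0=0$, $T=1$, $d=2$, $U=V=[-1,1]$, $g=0$, $\ell=h_L=h_F=0$, and
\begin{equation}\label{eq:example}
\dot x_1=0,\qquad\dot x_2=v\,\big(u+\cos(tx_1)\big).
\end{equation}
Relaxed controls act here only through their means, so they are equivalent to ordinary ones.

\begin{proposition}\label{prop:example}
For system~\eqref{eq:example}, the following statements hold.
\begin{enumerate}
\item[(a)] If $m_0$ is finitely supported, a solution exists for all continuous $\sigma_L,\sigma_F$. The same is true for any finite population of indivisible agents.
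\item[(b)] Let $m_0$ be uniform on $([-2,-1]\cup[1,2])\times\{0\}$, let $\phi(a)\triangleq\max\{-1,\min\{1,a\}\}$, and let
\[\sigma_L(m,y)=\sigma_F(m,y)=-\int|x_2-\phi(x_1)|\,m(dx).\]
Then there is no solution.
\end{enumerate}
\end{proposition}

\begin{proof}
Let $\bar v(t)$ be the mean of $\zeta_t$, and put
\[c(a)\triangleq\int_0^1\bar v(t)\cos(at)dt,\qquad r\triangleq\int_0^1|\bar v(t)|dt.\]
An agent starting at $(a,z)$ can reach exactly the points $(a,z+c(a)+rb)$ with $b\in[-1,1]$. The control $u=b\operatorname{sign}\bar v$ leads to such a point.

(a) Let the atoms be $(a_i,z_i)$, $i=1,\ldots,N$. The leader's control matters only through the vector $(c(a_1),\ldots,c(a_N),r)$. By (A5), these vectors form a compact set. The follower's choice reduces to a law of $b$ for each atom, i.e., to a point of the compact space $\mathcal P([-1,1])^N$. For indivisible agents it reduces to a point of $[-1,1]^N$. The terminal distribution is jointly continuous in the reduced choices. So the graph of best responses in the reduced game is nonempty and compact, and the leader's payoff attains its maximum on it.

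(b) Let $v^k$ take the values $1$ and $-1$ alternately on intervals of length $1/k$. The corresponding functions $c^k$ tend to $0$ uniformly on $[-2,2]$. The agent starting at $(a,0)$ can reach $(a,\phi(a)+c^k(a))$. Since the payoffs coincide, the leader's supremum is $0$.

Suppose that it is attained. Since $c$ is even, we then have $|c(a)-1|\leq r$ and $|c(a)+1|\leq r$ for a.e.\ $a\in[1,2]$. Thus $1+|c(a)|\leq r\leq1$. So $r=1$, and the entire function $c$ vanishes identically. Injectivity of the cosine transform gives $\bar v=0$ a.e., which contradicts $r=1$.
\end{proof}

\begin{remark}
The running payoffs cannot be omitted from Theorem~\ref{th:criterion}. For $\dot x=uv$ with $U=V=[-1,1]$, $g=0$ and $\ell=0$, the dominance condition fails, although the small game has the saddle point $(0,0)$. Yet every game with continuous terminal payoffs is solvable. Indeed, as in the proof of (a), the leader chooses only $r\in[0,T-t_0]$. The follower chooses a joint law of $(x_0,b)\in\mathbb R\times[-1,1]$ with first marginal $m_0$, and these laws form a compact set by (A2). The law of $x_0+rb$ depends continuously on both choices.
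\end{remark}

\section*{Appendix. Standard facts}

\begin{enumerate}
\item[(A1)] The spaces $\mathcal U$ and $\mathcal V$ are compact and metrizable. Let $\zeta^k\to\zeta$, and let $\phi(t,v)$ be bounded, measurable in $t$ and continuous in $v$. Then $\int_{[t_0,t]\times V}\phi\,d\zeta^k\to\int_{[t_0,t]\times V}\phi\,d\zeta$ uniformly in $t$. The same holds in $\mathcal U$. See~\cite[Chapter IV]{Warga}.

\item[(A2)] For a complete separable metric space $X$, a subset of $\mathcal P^p(X)$ is relatively compact if and only if it is tight and has uniformly integrable $p$-th moments~\cite[Proposition 7.1.5]{AGS}.

\item[(A3)] Let $Y$ be a compact metric space and $D\subset\mathbb R^N$ a closed set. Let $\phi:[t_0,T]\times Y\to\mathbb R^N$ be measurable in the first variable and continuous in the second. If for a.e.\ $t$ some $\mu\in Y$ satisfies $\phi(t,\mu)\in D$, then $\mu$ can be chosen measurably in $t$ (Filippov's lemma). If $X$ is Polish, a closed subset of $X\times Y$ that projects onto $X$ contains the graph of a Borel map from $X$ to $Y$ (Kuratowski and Ryll-Nardzewski). See~\cite[Sections 8.1, 8.2]{AF}.

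\item[(A4)] Let a multifunction $F$ from $[t_0,T]\times\mathbb R^N$ to $\mathbb R^N$ have nonempty compact convex values, be measurable in $t$ and upper semicontinuous in $z$, and satisfy $\|e\|\leq C(1+\|z\|)$ for $e\in F(t,z)$. Then the inclusion $\dot z\in F(t,z)$ has an absolutely continuous solution on $[t_0,T]$ for every initial value~\cite[Section 5]{Deimling}.

\item[(A5)] If $\phi:[0,1]\times V\to\mathbb R^N$ is continuous, the integrals $\int_0^1\phi(t,v(t))dt$ over all measurable $v:[0,1]\to V$ form a compact set. This is Aumann's theorem~\cite{Aumann} combined with Filippov's lemma.
\end{enumerate}

\begin{thebibliography}{99}

\bibitem{AGS} L. Ambrosio, N. Gigli, G. Savar\'e. \emph{Gradient Flows in Metric Spaces and in the Space of Probability Measures}. Birkh\"auser, 2005.

\bibitem{AF} J.-P. Aubin, H. Frankowska. \emph{Set-Valued Analysis}. Birkh\"auser, 1990.

\bibitem{Aumann} R. J. Aumann. Integrals of set-valued functions. \emph{J. Math. Anal. Appl.} 12 (1965), 1--12.

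\bibitem{Averboukh} Y. Averboukh. Stability analysis of mean field type control system with major agent. arXiv:2212.05736, 2022.

\bibitem{BCR} P. Bergault, P. Cardaliaguet, C. Rainer. Mean field games in a Stackelberg problem with an informed major player. arXiv:2311.05229, 2023.

\bibitem{BLL} C. Bertucci, J.-M. Lasry, P.-L. Lions. Strategic advantages in mean field games with a major player. arXiv:2002.07034, 2020.

\bibitem{BM} H. Bonnel, J. Morgan. Semivectorial bilevel convex optimal control problems: existence results. \emph{SIAM J. Control Optim.} 50 (2012), 3224--3241.

\bibitem{Cesari} L. Cesari. \emph{Optimization: Theory and Applications}. Springer, 1983.

\bibitem{Deimling} K. Deimling. \emph{Multivalued Differential Equations}. De Gruyter, 1992.

\bibitem{EKM} R. J. Elliott, N. J. Kalton, L. Markus. Saddle points for linear differential games. \emph{SIAM J. Control} 11 (1973), 100--112.

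\bibitem{FPR} M. Fornasier, B. Piccoli, F. Rossi. Mean-field sparse optimal control. \emph{Philos. Trans. R. Soc. A} 372 (2014), 20130400.

\bibitem{GHZ} X. Guo, A. Hu, J. Zhang. Optimization frameworks and sensitivity analysis of Stackelberg mean-field games. arXiv:2210.04110, 2022.

\bibitem{HST} M. Herty, S. Steffensen, A. Th\"unen. Multiscale control of Stackelberg games. arXiv:2011.03405, 2020.

\bibitem{KS} N. N. Krasovskii, A. I. Subbotin. \emph{Game-Theoretical Control Problems}. Springer, 1988.

\bibitem{Krotov} V. F. Krotov. \emph{Global Methods in Optimal Control Theory}. Marcel Dekker, 1996.

\bibitem{SDL} E. Sartor, F. D\"orfler, N. Lanzetti. Sparse optimal control of non-local continuity equations in the Wasserstein space. arXiv:2603.00373, 2026.

\bibitem{Warga} J. Warga. \emph{Optimal Control of Differential and Functional Equations}. Academic Press, 1972.

\end{thebibliography}

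\end{document}
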